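\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{Tverberg support vector machines and the cost of ruling out labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{52A35, 62H30, 62C20, 68Q32}
\keywords{Support vector machine, Tverberg's theorem, list learning, minimax rate}

\begin{document}

\begin{abstract}
We determine how much data is needed to rule out a label when the convex hulls of $k$ classes in $\rr^d$ have no common point, which is the hypothesis behind Sober\'on's Tverberg support vector machines. Although these machines have $(d+1)(k-1)$ parameters, the optimal probability of error with $n$ samples has order $\min\{1/k,\, d\log k/n\}$. The second term is attained by a vote among $2k$ machines. More generally, suppose that no $s$ of the hulls meet and that we answer with a list of $\ell\ge s-1$ labels. We find the optimal error up to absolute constants for all $n,k,s,\ell$ and all $d\ge 25k$.
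\end{abstract}

\maketitle

\section{Introduction}

A support vector machine (SVM) learns to tell two classes of points in $\rr^d$ apart by placing a hyperplane between their convex hulls. The hyperplane is determined by at most $d+1$ of the $n$ training points, so a leave-one-out argument shows that it mislabels a new point with probability $O(d/n)$ \cite{Vap98}. For $k$ classes with pairwise disjoint convex hulls we can train one SVM for each pair. This is the all-versus-all (AvA) model, whose sample complexity has order $dk^2$ up to logarithmic factors \cite{DSS12}.

Sober\'on introduced two multi-class models, (simple TSVM) and (TSVM), that work under a much weaker hypothesis \cite{Sob24}. They come from Tverberg's theorem, which says that \textit{any $(d+1)(k-1)+1$ points of $\rr^d$ can be assigned to $k$ classes so that the convex hulls of all the classes share a point} \cite{Tve66}. Such a connection had been anticipated by Adams, Farnell, and Story \cite{AFS22}. The models only need the convex hulls of the classes $A_1,\dots,A_k$ to have no point common to all of them. They use the tensor construction of Sarkaria, B\'ar\'any, and Onn \cite{Sar92,BO97} to produce half-spaces $H_i\supset A_i$ with $H_1\cap\dots\cap H_k=\emptyset$.

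Under this hypothesis $k-1$ classes may overlap, so no amount of data lets us predict the label of every new point. What remains possible is to name a label that the point does \emph{not} have. We ask how much data this takes. A blind guess fails with probability $1/k$, so only errors below $1/k$ are of interest.

The known tools give the following answer. The bound on the number of support vectors in \cite{Sob24} implies that a new point $x$ with label $y$ falls outside $H_y$ with probability $O(dk/n)$. Ruling out one label is also an instance of list learning \cite{CP23}, with lists of size $k-1$. Pabbaraju's optimal bound for general list learning gives an error $O(D/n)$, where $D$ is the list DS dimension \cite{Pab26}. In our case $D$ is the largest number of points for which every labeling satisfies the hypothesis, which is $(d+1)(k-1)$ by Tverberg's theorem. Both approaches lead to $dk/n$, which beats a blind guess only after about $dk^2$ samples.

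We show that the optimal error has order
\[
\min\left\{\frac1k,\ \frac{d\log k}{n}\right\}
\]
for all $n$, $d$, and $k$. To obtain this we have to read the machine differently, since the probability that $x\notin H_y$ can indeed have order $dk/n$. The half-spaces $H_i$ come with barycentric coordinates, and we rule out a label with probability proportional to the positive part of its coordinate. With this rule a single (TSVM) has error $O(d\log(e+n/d)/n)$, with no dependence on $k$. A vote among $2k$ machines replaces the logarithm by $\log k$.

This lets us settle all the hypotheses between (AvA) and (TSVM) in high dimensions. Suppose that no $s$ of the $k$ hulls meet, and that we must give a list of $\ell\ge s-1$ labels containing the true one. For $d\ge 25k$ we prove that the optimal error is, up to absolute constants,
\[
\min\left\{1,\ \sum_{m=\ell+1}^{k}\min\left\{\frac1m,\ \frac{\binom ks}{\binom ms}\cdot\frac{d\log s}{n}\right\}\right\}.
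\]
Some cases are listed in Table~\ref{tab:rates}. If we insist on the shortest possible lists, both ends of the range need polynomially many samples, while $s\approx k/2$ needs a number exponential in $k$. The upper bound holds in every dimension. For $s<k$ and $d<25k$ we do not determine the optimal error.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Hypothesis on the convex hulls & List size & Optimal error\\ \hline
no two meet (AvA) & $1$ & $k^2d/n$\\ \hline
no two meet (AvA) & $\ell$ & $k(k-\ell)d/(\ell n)$\\ \hline
no $s$ meet & $s-1$ & $\binom ks d\log s/n$\\ \hline
no $s$ meet & $k-1$ & $d\log s/n$\\ \hline
no common point (TSVM) & $k-1$ & $d\log k/n$\\ \hline
\end{tabular}
\medskip
\caption{Optimal errors up to absolute constants, for large $n$ and $d\ge 25k$. The last row holds for every $d$.}
\label{tab:rates}
\end{table}

Multi-class bounds that are logarithmic in $k$ are known under assumptions on norms and margins \cite{LDZK19}. We make no such assumptions. Another related line of work studies when randomly labeled points form a Tverberg partition \cite{Sob18,DH20,DD26}. There the labels are independent of the points, while here they may depend on them in any way the hypothesis allows.

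The proofs borrow several ideas. We rescale the barycentric coordinates at random, as in the precision sampling of Andoni, Krauthgamer, and Onak \cite{AKO11}. This creates a constant margin for a class of functions that are averages of single half-spaces of $\rr^d$. We then need a margin bound with only one logarithm. H{\o}gsgaard recently proved such a bound for voting classifiers \cite{Hog26}, and we derive the version we need from Maurey's empirical method \cite{Pis81}. Our vote is a form of bagging \cite{Bre96}, and its analysis adapts a level-set argument of Aden-Ali, H{\o}gsgaard, Larsen, and Zhivotovskiy \cite{AHLZ24}. The general lower bound uses rapidly increasing sequences of points, whose Tverberg partitions were described by Bukh, Loh, and Nivasch \cite{BLN17}.

In Section~\ref{sec:coordinates} we state the problem precisely and introduce the barycentric rule. Section~\ref{sec:tools} contains the estimates that remove the dependence on $k$. We build our classifiers in Section~\ref{sec:construction}, prove lower bounds in Section~\ref{sec:lower}, and check in Section~\ref{sec:rates} that the bounds match.

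\section{Barycentric coordinates of a (TSVM)}\label{sec:coordinates}

Throughout, $d\ge1$ and $2\le s\le \ell+1\le k$ are integers, $[k]=\{1,\dots,k\}$, and $a_+=\max\{a,0\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change from line to line. A \emph{labeled point} is a pair $z=(x,y)\in\rr^d\times[k]$.

\begin{definition}
A probability distribution $\mu$ on $\rr^d\times[k]$ is \emph{$s$-separated} if there are convex sets $P_1,\dots,P_k\subset\rr^d$, no $s$ of which have a common point, such that $x\in P_y$ for $\mu$-almost every $(x,y)$.
\end{definition}

A \emph{learner} receives $n$ independent samples from $\mu$ and the first coordinate $x$ of one more sample $(x,y)$. It returns a list of $\ell$ labels, and it may use randomness. Its \emph{error} is the probability that the list does not contain $y$. We define
\[
R(n,d,k,s,\ell)=\inf_{\text{learners}}\ \sup_{\mu\ s\text{-separated}}\ \text{error}.
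\]
For $\ell=k-1$ we identify a list with the label that it rules out.

\begin{definition}
A \emph{separator} is a $k$-tuple $g=(g_1,\dots,g_k)$ of affine functions on $\rr^d$ with $g_1+\dots+g_k=1$. A labeled point $(x,y)$ \emph{violates} $g$ if $g_y(x)>0$. At a point $x$, the \emph{barycentric rule} of $g$ rules out the label $i$ with probability
\[
q_g(x,i)=\frac{g_i(x)_+}{g_1(x)_++\dots+g_k(x)_+}.
\]
\end{definition}

The denominator is at least $1$, and the sets $H_i=\{x:g_i(x)\le0\}$ have no common point. If $k=d+1$ and the region $\{g_1,\dots,g_k\ge0\}$ is a full-dimensional simplex, the $g_i$ are its usual barycentric coordinates.

Let us recall how the machines of \cite{Sob24} give separators. Let $v_1,\dots,v_k\in\rr^{k-1}$ be the unit vertices of a regular simplex centered at the origin, and let $\bar x=(x,1)$. Each sample point $(x,y)$ is lifted to $\bar x\otimes v_y\in\rr^{(d+1)\times(k-1)}$. If the hulls of the $k$ classes have no common point, the origin is not in the convex hull of the lifted points \cite[Section 3]{Sob24}. Hence some matrix $M$ satisfies $\langle M,\bar x\otimes v_y\rangle\ge1$ for every sample point. Since $\sum_iv_i=0$, the functions
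\begin{equation}\label{eq:separator}
g_i(x)=\frac{1-\langle M,\bar x\otimes v_i\rangle}{k}
\end{equation}
form a separator that no sample point violates.

The model (simple TSVM) takes the matrix $M$ of least Frobenius norm, which makes sense even if some classes are empty. The model (TSVM) makes a different choice of $M$, and we replace it by (simple TSVM) when a class is empty. In both cases the sets $H_i$ above are the half-spaces of \cite{Sob24}.

We write $G(S)$ for the separator that one of these models, fixed from now on, assigns to a sample $S$. We will only use that $G(S)$ does not depend on the order of $S$ and that no point of $S$ violates it.

\section{Probabilistic tools}\label{sec:tools}

In this section we show that the functions $q_g$ behave like the indicators of single half-spaces of $\rr^d$. For an affine map $f:\rr^d\to\rr^k$ that vanishes nowhere, let
\[
u_f(x,y)=\frac{f_y(x)}{\|f(x)\|}\in[-1,1],
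\]
where the norm is Euclidean. Let $\mathcal U$ be the set of all these functions.

We denote by $\sigma_1,\sigma_2,\dots$ independent uniform signs. The sets $H=\{x:\varphi(x)>0\}$, with $\varphi$ affine, form a family of VC dimension $d+1$. Dudley's bound for VC classes \cite[Section 8.3]{Ver18} says that for any $x_1,\dots,x_r\in\rr^d$,
\begin{equation}\label{eq:dudley}
\ee\sup_H\Big|\sum_{j=1}^r\sigma_j\one_H(x_j)\Big|\le C\sqrt{dr}.
\end{equation}
The class $\mathcal U$ has $(d+1)k$ parameters, but it satisfies the same estimate.

\begin{lemma}\label{lem:rademacher}
For any labeled points $z_1,\dots,z_r$, not necessarily distinct,
\[
\ee\sup_{u\in\mathcal U}\Big|\sum_{j=1}^r\sigma_ju(z_j)\Big|\le C\sqrt{dr}.
\]
\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector in $\rr^k$. For $w\ne0$, splitting $\xi$ into its components parallel and orthogonal to $w$ gives the standard identity $\ee[\xi\,\one_{\langle\xi,w\rangle>0}]=w/(\sqrt{2\pi}\,\|w\|)$. Therefore
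\[
u_f(x,y)=\sqrt{2\pi}\ \ee_\xi\big[\xi_y\one_{\langle\xi,f(x)\rangle>0}\big].
\]
For fixed $\xi$ the function $x\mapsto\langle\xi,f(x)\rangle$ is affine. Writing $z_j=(x_j,y_j)$, the quantity we want to bound is thus at most
\[
\sqrt{2\pi}\ \ee_\xi\,\ee_\sigma\sup_H\Big|\sum_j\sigma_j\xi_{y_j}\one_H(x_j)\Big|.
\]
Let $J_a=\{j:|\xi_{y_j}|>a\}$. The inner sum equals
\[
\int_0^\infty\sum_{j\in J_a}\sigma_j\sgn(\xi_{y_j})\one_H(x_j)\,da.
\]
Given $\xi$, the signs $\sigma_j\sgn(\xi_{y_j})$ are independent and uniform. By \eqref{eq:dudley} we obtain the bound $C\int_0^\infty\ee_\xi\sqrt{d|J_a|}\,da$. Since $\ee|J_a|\le2re^{-a^2/2}$, this is at most $C\sqrt{dr}$.
\end{proof}

Multiplying the functions $g_i$ by positive constants does not move the half-spaces $H_i$. We use this freedom to turn a small value of $q_g$ into a small chance of a large value of some $u_f$.

\begin{lemma}\label{lem:rescaling}
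Let $g$ be a separator, let $\theta_1,\dots,\theta_k$ be independent and uniform in $(0,1)$, and let $f=(g_1/\theta_1,\dots,g_k/\theta_k)$. For every labeled point $z$ we have $u_f(z)>0$ if and only if $z$ violates $g$, and
\[
\pp\big(u_f(z)\ge4/5\big)\ge q_g(z)/24.
\]
\end{lemma}

\begin{proof}
The first claim is clear. For the second, let $z=(x,y)$ and assume $g_y(x)>0$. Let $w=g(x)/\sum_i|g_i(x)|$. Since $\sum_i|g_i(x)|=2\sum_ig_i(x)_+-1$, we have $w_y\ge q_g(z)/2$. For each $i$,
\[
\ee\min\{w_i^2/\theta_i^2,16\}\le\int_0^\infty\min\{w_i^2/t^2,16\}\,dt=8|w_i|.
\]
If $\sum_{i\ne y}w_i^2/\theta_i^2>16$, then the sum of the truncated terms is at least $16$. By Markov's inequality this has probability at most $1/2$. Independently, $w_y/\theta_y\ge6$ with probability $w_y/6$. So with probability at least $w_y/12$ we have $u_f(z)\ge6/\sqrt{36+16}>4/5$.
\end{proof}

Now fix labeled points $z_1,\dots,z_N$. For a non-empty multiset $E$ of indices, let $u(E)$ be the average of $u(z_j)$ over $j\in E$. The next lemma approximates sets of indices, and this spares us from counting separators.

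\begin{lemma}\label{lem:net}
For each $t\in[N]$ there is a family $\mathcal E_t$ of $t$-subsets of $[N]$ with $\log|\mathcal E_t|\le Cd\log(e+N/d)$ and the following property. For every $t$-subset $E$ there is an $E'\in\mathcal E_t$ such that $|u(E)-u(E')|\le1/10$ for all $u\in\mathcal U$.
\end{lemma}

\begin{proof}
Consider the pseudometric $\Delta(E,E')=\sup_{u\in\mathcal U}|u(E)-u(E')|$. Let $\mathcal E_t$ be a maximal family of $t$-subsets with pairwise distances greater than $1/10$. By maximality it has the stated property.

Given $E\in\mathcal E_t$, let $F$ be a multiset of $r$ independent uniform elements of $E$. Symmetrization and Lemma~\ref{lem:rademacher} give $\ee\,\Delta(E,F)\le2C\sqrt{d/r}$. We take $r$ to be a sufficiently large absolute multiple of $d$, so that this is at most $1/20$. Then each $E\in\mathcal E_t$ is within distance $1/20$ of some multiset of size $r$. By the triangle inequality, no multiset serves two members of $\mathcal E_t$. Hence $|\mathcal E_t|\le\binom{N+r-1}{r}\le(e+eN/r)^r$.
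\end{proof}

A \emph{random half} of $[N]$ is either a uniformly random subset of $[N]$ or, for even $N$, a uniformly random subset of size $N/2$. For $T\subset[N]$, let $\nu_g(T)$ be the number of $j\in T$ such that $z_j$ violates $g$. We define
\[
W(T)=\sup_g\Big(\sum_{j=1}^Nq_g(z_j)-240\,\nu_g(T)\Big),
\]
where the supremum is over all separators.

\begin{lemma}\label{lem:half}
If $T$ is a random half of $[N]$, then
\[
\log\ee\,e^{W(T)/2400}\le Cd\log(e+N/d).
\]
In particular, $\ee\,W(T)\le Cd\log(e+N/d)$.
\end{lemma}

\begin{proof}
Call a set $E'\in\mathcal E_t$ \emph{bad} if $|E'\cap T|<2t/5$. Hoeffding's inequality, which also holds for sampling without replacement \cite{Hoe63}, shows that this has probability at most $e^{-t/50}$. Let $t^*$ be the largest $t$ such that $\mathcal E_t$ contains a bad set, with $t^*=0$ if there is none. Then
\[
\ee\,e^{t^*/100}\le1+\sum_{t=1}^N|\mathcal E_t|\,e^{-t/100}\le101\max_t|\mathcal E_t|.
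\]
By Lemma~\ref{lem:net}, it is enough to prove that $W(T)\le24t^*$.

Take $u\in\mathcal U$. Let $E=\{j\in[N]:u(z_j)\ge4/5\}$, let $t=|E|$, and let $\nu$ be the number of $j\in T$ with $u(z_j)>0$. If $t>t^*$, the set $E'$ given by Lemma~\ref{lem:net} is not bad, so at most $3t/5$ of its elements are outside $T$. Since $u\le1$,
\[
\frac{7t}{10}\le\sum_{j\in E'}u(z_j)\le\frac{3t}5+\nu,
\]
and so $t\le10\nu$. In all cases $|E|\le t^*+10\nu$.

Given a separator $g$, we apply this to the random function $u_f$ of Lemma~\ref{lem:rescaling}, for which $\nu=\nu_g(T)$. Taking the expectation over $\theta_1,\dots,\theta_k$ gives $\frac1{24}\sum_jq_g(z_j)\le t^*+10\nu_g(T)$, as required. The bound on $\ee\,W(T)$ follows by Jensen's inequality.
\end{proof}

\section{Construction and error bounds of the classifiers}\label{sec:construction}

We begin with a single machine. The following theorem holds for all separators at once and makes no assumption on $\mu$, so it also covers separators found by soft-margin methods.

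\begin{theorem}\label{thm:single}
Let $z_1,\dots,z_n$ be independent samples from a distribution $\mu$ on $\rr^d\times[k]$, and let $0<\delta<1$. With probability at least $1-\delta$, every separator $g$ satisfies
\[
\int q_g\,d\mu\le\frac Cn\Big(\nu_g+d\log\Big(e+\frac nd\Big)+\log\frac1\delta\Big),
\]
where $\nu_g$ is the number of sample points that violate $g$.
\end{theorem}

\begin{proof}
Let $\Phi=\sup_g(n\int q_g\,d\mu-240\nu_g)$. Draw further independent samples $z_{n+1},\dots,z_{2n}$, and define $W$ using all $2n$ points. Since $q_g\ge0$,
\[
\Phi\le\ee\big[W([n])\mid z_1,\dots,z_n\big].
\]
By exchangeability, $W([n])$ has the same distribution as $W(T)$ for an independent uniform $n$-subset $T$ of $[2n]$. Jensen's inequality and Lemma~\ref{lem:half} give $\log\ee\,e^{\Phi/2400}\le Cd\log(e+2n/d)$. The theorem follows from Markov's inequality.
\end{proof}

The left side is the probability that the barycentric rule of $g$ rules out the true label. If $\mu$ is $k$-separated and $g$ is the (TSVM) or (simple TSVM) of the sample, then $\nu_g=0$.

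To remove the factor $\log(e+n/d)$ we let several machines vote. Many labels may be safe to rule out, so there need not be a majority. However, among $2k$ votes most must coincide with another vote, and this is enough.

\begin{algorithm}[ht]
\caption{Ruling out one label}\label{alg:vote}
\begin{algorithmic}[1]
\Procedure{Vote}{Sample $S$, Point $x$}
\For{$b=1,\dots,2k$}
\State Form $S_b$ by keeping each point of $S$ independently with probability $1/2$.
\State Compute $g=G(S_b)$ and draw a vote $V_b\in[k]$ with distribution $q_g(x,\cdot)$.
\EndFor
\State Discard each vote whose label received no other vote.
\State \Return the label of a uniformly random remaining vote.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vote}
Let $\mu$ be $k$-separated and $n\ge0$. With $n$ samples, Algorithm~\ref{alg:vote} rules out the true label with probability at most $Cd\log k/(n+1)$.
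\end{theorem}

\begin{proof}
Fix the sample $S$ and the test point $z=(x,y)$. The votes are independent, and each equals $y$ with the same probability $p=p(S,z)$. A given vote equals $y$ and survives with probability at most $p\min\{1,2kp\}$. At least $k$ of the $2k$ votes survive, so the output is $y$ with probability at most $2p\min\{1,2kp\}$.

Let $z_1,\dots,z_{n+1}$ be independent samples, and let $p_j$ be the value of $p$ when $z_j$ is the test point and the other $n$ points are the sample. By exchangeability, the error is at most
\[
\frac2{n+1}\,\ee\sum_{j=1}^{n+1}p_j\min\{1,2kp_j\}.
\]
Almost surely the hulls of the classes of $z_1,\dots,z_{n+1}$ have no common point. We fix such points and show that the sum is at most $Cd\log k$.

Let $T$ be a uniformly random subset of $[n+1]$, and let $g(T)$ be the separator trained on the points indexed by $T$. If $j\in T$, then $q_{g(T)}(z_j)=0$. Conditioned on $j\notin T$, the set $T$ is a uniformly random subset of the other indices. Therefore $p_j=2\,\ee_T\,q_{g(T)}(z_j)$.

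For $0<\theta\le1$ let $J=\{j:p_j\ge\theta\}$ and $\Sigma(\theta)=\sum_{j\in J}p_j$. The set $J$ does not depend on $T$, so $T\cap J$ is a random half of $J$. No point indexed by $T\cap J$ violates $g(T)$. We apply Lemma~\ref{lem:half} to the points indexed by $J$, and use $|J|\le\Sigma(\theta)/\theta$, to get
\[
\Sigma(\theta)=2\,\ee_T\sum_{j\in J}q_{g(T)}(z_j)\le Cd\log\Big(e+\frac{\Sigma(\theta)}{\theta d}\Big).
\]
Thus $w=\Sigma(\theta)/d$ satisfies $w\le C\log(1/\theta)+C\log(e+w)$. The last term is at most $w/2$ plus an absolute constant, so $\Sigma(\theta)\le Cd\log(e/\theta)$. Finally,
\[
\sum_jp_j\min\{1,2kp_j\}=\int_0^1\Sigma\Big(\frac a{2k}\Big)\,da\le Cd\int_0^1\log\frac{2ek}a\,da\le Cd\log k.\qedhere
\]
\end{proof}

For an $s$-separated distribution, we can apply Algorithm~\ref{alg:vote} to any $s$ of the classes. Given an $s$-subset $B\subset[k]$, let $V_B\in B$ be its output at $x$ when we use $B$ as the set of labels and keep only the sample points with labels in $B$. For $n\ge1$ and $s\le m\le k$, let
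\begin{equation}\label{eq:beta}
\beta_m=\min\left\{\frac1m,\ \frac{\binom ks}{\binom ms}\cdot\frac{d\log s}{n}\right\}.
\end{equation}

\begin{definition}[List TSVM]
We start with the list $[k]$ and shorten it one label at a time. Suppose that it has $m>\ell$ labels. If $\beta_m=1/m$, we delete a uniformly random label. Otherwise, we choose a uniformly random $s$-subset $B$ of the list and delete $V_B$. We return the list when it has $\ell$ labels.
\end{definition}

Answering a query takes at most $2s(k-\ell)$ machines with $s$ classes each, even when $\binom ks$ is exponentially large.

\begin{theorem}\label{thm:list}
For every $s$-separated distribution, the error of \textup{(list TSVM)} is at most $C\sum_{m=\ell+1}^k\beta_m$.
\end{theorem}

\begin{proof}
Let $(x,y)$ be the test point. Fix an $s$-subset $B$ with $p=\pp(y\in B)>0$, and let $n_B$ be the number of sample points with labels in $B$. Given $n_B$, these points are independent samples from $\mu$ conditioned on the label being in $B$. This distribution has $s$ labels and is $s$-separated. Since $n_B$ is binomial, $\ee[1/(n_B+1)]\le1/((n+1)p)$. Theorem~\ref{thm:vote} gives
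\[
\pp(V_B=y)\le p\cdot\ee\,\frac{Cd\log s}{n_B+1}\le\frac{Cd\log s}n.
\]
This also holds if $p=0$.

For the analysis we draw all the labels $V_B$ in advance. Consider the step in which the list has $m$ labels. If $\beta_m=1/m$, we delete $y$ with probability at most $\beta_m$. Otherwise, given $y$, the labels $V_B$, and the current list, we delete $y$ with probability at most $|\{B:V_B=y\}|/\binom ms$, where $B$ ranges over all $s$-subsets of $[k]$. The expectation of this quantity is at most $C\beta_m$. Adding over $m$ finishes the proof.
\end{proof}

\section{Unavoidable classification errors}\label{sec:lower}

The logarithms in our lower bounds come from the following form of the coupon collector's problem.

\begin{lemma}\label{lem:coupon}
Suppose that in each of $u$ independent trials, each of $v$ mutually exclusive outcomes has probability $\rho\le1/2$. Let $\lambda=ve^{-2\rho u}$. With probability at least $\lambda/(1+\lambda)$, one of these outcomes never occurs.
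\end{lemma}

\begin{proof}
Let $Y$ be the number of outcomes that never occur. Then $\ee Y=v(1-\rho)^u\ge\lambda$. Since $(1-2\rho)^u\le(1-\rho)^{2u}$, we have $\ee Y^2\le\ee Y+(\ee Y)^2$. The claim follows from $\pp(Y>0)\ge(\ee Y)^2/\ee Y^2$.
\end{proof}

We first treat $s=k$. Let $a_0,\dots,a_d\in\rr^d$ be the vertices of a regular simplex centered at the origin, scaled so that $\langle a_i,a_j\rangle=-1$ for $i\ne j$. Let $h:[d]\to[k]$ and $0<\alpha\le1/(dk)$. The distribution $\mu_{h,\alpha}$ gives mass $\alpha$ to each pair $(a_j,i)$ with $j\in[d]$ and $i\ne h(j)$, and gives the remaining mass to $(a_0,1)$. If we set $h(0)=2$, the faces $P_i=\conv\{a_j:h(j)\ne i\}$ have no common vertex. Hence $\mu_{h,\alpha}$ is $k$-separated.

\begin{theorem}\label{thm:lower-one}
For all $n,d\ge1$ and $k\ge2$,
\[
R(n,d,k,k,k-1)\ge\frac1{12}\min\left\{\frac1k,\frac{d\log k}n\right\}.
\]
\end{theorem}

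\begin{proof}
Let $\alpha=\min\{1/(dk),\log k/(2n)\}$ and choose $h$ uniformly at random. For $j\in[d]$, let $U_j$ be the set of labels that do not appear at $a_j$ in the sample. All functions $h$ compatible with the sample give it the same probability. So, given the sample, $h(j)$ is uniform in $U_j$.

Lemma~\ref{lem:coupon} with $v=k-1$, $\rho=\alpha$, and $u=n$ has $\lambda\ge1/2$. Hence $|U_j|\ge2$ with probability at least $1/3$. It follows that at $a_j$ any learner rules out a label $i\ne h(j)$ with probability at least $1/6$. The pair $(a_j,i)$ then has mass $\alpha$. The error, averaged over $h$, is therefore at least $d\alpha/6$.
\end{proof}

The same distributions show that we cannot simply rule out every label $i$ with $x\notin H_i$.

\begin{theorem}\label{thm:halfspaces}
For all $n,d\ge1$ and $k\ge2$ there is a $k$-separated distribution for which the \textup{(simple TSVM)} of $n$ samples satisfies $\pp(x\notin H_y)\ge\frac18\min\{1,dk/n\}$.
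\end{theorem}

\begin{proof}
Take $\mu_{h,\alpha}$ with any $h$ and $\alpha=\min\{1/(dk),1/(2n)\}$. The vectors $\bar a_0,\dots,\bar a_d$ form an orthogonal basis, so $\|M\|^2=\sum_j\|M^T\bar a_j\|^2/\|\bar a_j\|^2$. Hence, for the optimal $M$, the vector $M^T\bar a_j$ is the unique shortest $w$ such that $\langle w,v_i\rangle\ge1$ for all labels $i$ seen at $a_j$.

By the symmetry of $v_1,\dots,v_k$ and \eqref{eq:separator}, the value $g_i(a_j)$ is the same for all labels not seen at $a_j$. The other values are non-positive and the total is $1$, so this common value is positive. Thus every pair $(a_j,i)$ absent from the sample violates $g$, and
\[
\pp(x\notin H_y)\ge d(k-1)\alpha(1-\alpha)^n\ge dk\alpha/4.\qedhere
\]
\end{proof}

For general $s$ we need many more points than dimensions. Let $Q=2k+2$ and, for positive integers $j$ and $d'$, let
\[
\gamma(j)=(Q^{2j},Q^{4j},\dots,Q^{2d'j})\in\rr^{d'}.
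\]
The next lemma is a version of one direction of the description of Tverberg partitions in \cite{BLN17}. We include a direct proof.

\begin{lemma}\label{lem:moment}
Let $B\subset[k]$, and suppose that some elements of $[N]$ are given labels in $B$. Suppose that $[N]$ can be cut into at most $d'+1$ intervals, each of which misses some label of $B$. Then the sets $\conv\{\gamma(j):j\text{ has label }i\}$, for $i\in B$, have no common point.
\end{lemma}

\begin{proof}
Let $I_0,\dots,I_b$ be the intervals in increasing order, and let $h(a)\in B$ be a label missing from $I_a$. For $a\ge1$ let $j_a$ be the last element of $I_{a-1}$. Define monomials by $f_0=1$ and $f_a(t)=f_{a-1}(t)\cdot t/Q^{2j_a+1}$. Their degrees are at most $d'$, so we can regard them as affine functions of $(t,\dots,t^{d'})\in\rr^{d'}$.

At $\gamma(j)$, the ratio $f_a/f_{a-1}$ is at least $Q$ if $j>j_a$ and at most $1/Q$ otherwise. So, if $j\in I_a$, at $\gamma(j)$ we have
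\[
\sum_{a'\ne a}f_{a'}\le\frac2{Q-1}f_a<\frac{f_a}k.
\]
Let $F=\sum_af_a$ and $F_i=\sum_{a:h(a)=i}f_a$. If $j\in I_a$ has label $i$, then $h(a)\ne i$, so $0\le F_i<F/k$ at $\gamma(j)$. A common point of the hulls would satisfy these inequalities for all $i\in B$. This contradicts $\sum_{i\in B}F_i=F$.
\end{proof}

\begin{theorem}\label{thm:lower-list}
If $d\ge25k$ and $\ell<m\le k$, then $R(n,d,k,s,\ell)\ge(m-\ell)\beta_m/192$.
\end{theorem}

\begin{proof}
Let $d'=d-k$ and $r=\lfloor d'/2\rfloor$, so that $r\ge12k$ and $r\ge d/3$. Let
\[
\rho=\frac{\binom ms}{m\binom ks}\le\frac12,\qquad N=\left\lceil\frac{d\log s}{24\rho}\right\rceil.
\]
Independently for $j=1,2,\dots$, choose a uniform $m$-subset $K_j\subset[k]$ and a uniform label $y_j\in K_j$. Let $x_j=(\one_{K_j},\gamma(j))\in\rr^k\times\rr^{d'}$. We also set $K_0=\{1\}$, $y_0=1$, and $x_0=(\one_{K_0},0)$. Consider the classes $A_i=\{x_j:0\le j\le N,\ y_j=i\}$. We first show that, with probability at least $1-1/(2k)$, no $s$ of their hulls meet.

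Fix an $s$-subset $B$, and call $j$ \emph{relevant} if $y_j\in B\subset K_j$. The index $0$ is never relevant. Every point of $A_i$ has $i$-th coordinate $1$. So a point of $\bigcap_{i\in B}\conv A_i$ has $i$-th coordinate $1$ for all $i\in B$. Since these coordinates are $0$ or $1$ at each $x_j$, the convex combinations that give this point use only relevant indices. After projecting to $\rr^{d'}$, it is enough to check the hypothesis of Lemma~\ref{lem:moment} when only the relevant indices keep their labels.

For each $i\in B$, an index $j\ge1$ is relevant and has label $i$ with probability $\rho$. We divide the positive integers into consecutive \emph{rounds}, ending each round as soon as its relevant indices show all labels of $B$. The lengths of the rounds are independent and identically distributed. Lemma~\ref{lem:coupon} with $v=s$ and $u=\lfloor\log s/(2\rho)\rfloor$ has $\lambda\ge1$. So each round is longer than $\log s/(2\rho)$ with probability at least $1/2$.

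By Hoeffding's inequality, except with probability $e^{-r/8}$, at least $r/4$ of the first $r$ rounds are this long. Their total length is then an integer greater than $d\log s/(24\rho)$, so the first $r$ rounds cover $[N]$. We cut each round into two intervals: its last index, and the rest. Both miss a label of $B$, and there are at most $2r\le d'$ intervals in total, so Lemma~\ref{lem:moment} applies. The probability that this fails for some $B$ is at most
\[
2^ke^{-r/8}\le2^ke^{-3k/2}\le2^{-k}\le\frac1{2k}.
\]

Now let $\alpha=\min\{1/N,1/(2n)\}$. Let $\mu$ give mass $\alpha$ to each $(x_j,y_j)$ with $j\in[N]$, and the remaining mass to $(x_0,y_0)$. We have shown that $\mu$ is $s$-separated with probability at least $1-1/(2k)$. Fix a learner, and extend it arbitrarily to the samples on which it is not defined.

We generate the sample and the test point by drawing their indices, independently of all $K_j$ and $y_j$. With probability $N\alpha(1-\alpha)^n\ge N\alpha/2$, the index $j$ of the test point is in $[N]$ and does not appear in the sample. In that case $y_j$ is uniform in $K_j$ given everything the learner sees, so the list misses it with probability at least $(m-\ell)/m\ge1/k$. Hence the probability that $\mu$ is $s$-separated and the learner fails is at least
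\[
\frac{N\alpha}2\left(\frac{m-\ell}m-\frac1{2k}\right)\ge\frac{N\alpha}4\cdot\frac{m-\ell}m.
\]
Some $s$-separated choice of $\mu$ therefore has at least this error. Finally,
\[
N\alpha=\min\left\{1,\frac N{2n}\right\}\ge\frac1{48}\min\left\{1,\frac{d\log s}{\rho n}\right\}=\frac{m\beta_m}{48}.\qedhere
\]
\end{proof}

\section{Optimal rates}\label{sec:rates}

The upper bound is a sum over $m$ and the lower bound is a maximum over $m$. We finish by checking that they have the same order.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $n,d\ge1$ and $2\le s\le\ell+1\le k$, and let $\beta_m$ be as in \eqref{eq:beta}. If $s=k$ or $d\ge25k$, then
\[
c\min\Big\{1,\sum_{m=\ell+1}^k\beta_m\Big\}\le R(n,d,k,s,\ell)\le C\min\Big\{1,\sum_{m=\ell+1}^k\beta_m\Big\}.
\]
In particular, $R(n,d,k,k,k-1)$ has order $\min\{1/k,\ d\log k/n\}$ for all $n$, $d$, and $k$.
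\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:list}, and the lower bound for $s=k$ is Theorem~\ref{thm:lower-one}. Let $\Gamma=\max_{\ell<m\le k}(m-\ell)\beta_m$. By Theorem~\ref{thm:lower-list}, it remains to show that $\min\{1,\sum_m\beta_m\}\le C\Gamma$.

Write $b_m=1/\binom ms$ and $A=\binom ksd\log s/n$. The sequence $mb_m=s/\binom{m-1}{s-1}$ is decreasing. So there is an integer $m_0$ with $\ell\le m_0\le k$ such that $\beta_m=1/m$ for $\ell<m\le m_0$ and $\beta_m=Ab_m$ for $m_0<m\le k$. If $m_0\ge2\ell$, then $\Gamma\ge1/2$ and we are done. Otherwise,
\[
\sum_{m=\ell+1}^{m_0}\beta_m\le\frac{m_0-\ell}\ell\le2\,\frac{m_0-\ell}{m_0}\le2\Gamma.
\]

For the remaining terms, assume $m_0<k$ and let
\[
t=\min\{k-m_0,\ \lfloor(m_0+1)/s\rfloor\}\ge1.
\]
The identity
\begin{equation}\label{eq:telescope}
b_m=\frac s{s-1}\left(\binom{m-1}{s-1}^{-1}-\binom m{s-1}^{-1}\right)
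\end{equation}
gives $\sum_{m=m_0+1}^\infty b_m=\frac{m_0+1}{s-1}\,b_{m_0+1}\le4\lfloor(m_0+1)/s\rfloor\,b_{m_0+1}$. The sum up to $k$ is also at most $(k-m_0)b_{m_0+1}$, so it is at most $4t\,b_{m_0+1}$.

For $m>m_0$ we have $b_m/b_{m+1}=1+s/(m+1-s)\le e^{s/(m_0+2-s)}$. Since $(t-1)s\le m_0+1-s$, this implies $b_{m_0+1}\le e\,b_{m_0+t}$. Therefore
\[
\sum_{m=m_0+1}^k\beta_m\le4e\,t\,\beta_{m_0+t}\le4e\,\Gamma.\qedhere
\]
\end{proof}

If $n\ge\binom ksds\log s$, every minimum in \eqref{eq:beta} is attained by its second term. By \eqref{eq:telescope}, the rate in Theorem~\ref{thm:main} is then
\[
\frac{k-s+1}{s-1}\left(\frac{\binom k{s-1}}{\binom\ell{s-1}}-1\right)\frac{d\log s}n,
\]
which gives the entries of Table~\ref{tab:rates}.

Some condition on the dimension is needed when $s<k$. For $k$ pairwise disjoint intervals on a line, we can return the label of the sample hull that contains $x$, if there is one. By the leave-one-out argument this fails with probability at most $2k/(n+1)$, while the formula would give $k^2/n$. It would be interesting to know the optimal error for $s<k$ when $d$ is small compared with $k$.

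\end{document}
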